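# Run-Length Thresholds for Learning Switching Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Random examples are labeled by $k$ unknown concepts, and an oblivious adversary decides when the labeling passes from one to another. Blum and Chalasani showed that two disjunctions can be learned if each is used, on average, for more than two examples in a row. We ask how long the runs must be when there are more concepts. The threshold is $2$ for two or three concepts and $8/3$ for four. For five or more, no constant suffices: if a concept may label as little as a fraction $w\le k^{-4}$ of the examples, the threshold is $\Theta(k\log(1/w))$.

When the learner may output extra hypotheses, the threshold is $2$ for every $k$, and $2^{k-1}$ hypotheses are enough. At any constant run length above $7$, the optimal number is exactly $\max\{k,2^{k-2}\}$. The upper bounds hold for every class learnable from statistical queries, and those for constant run lengths take polynomial time for fixed $k$. The lower bounds are information-theoretic and hold for monotone disjunctions.

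## 1 INTRODUCTION

The labels in a stream of examples need not all come from one source. Suppose that the members of a household share an account, and that whoever is at the keyboard rates the items shown. We would like to learn the taste of each member, although we never see the keyboard change hands. Our only help is that a person who has sat down tends to stay for a while. How long a stay do we need?

Blum and Chalasani [BC92] formalized this situation in their *oblivious adversary* model. The adversary fixes in advance which concept will label each example, and the examples are then drawn independently. They learn two disjunctions, and hence two DNF formulas of bounded width, provided that both are used a noticeable fraction of the time and have average run length at least $2+\alpha$. We know of no later work on how this constant depends on the number $k$ of concepts.

We show that the threshold is exactly $2$ for two or three concepts, and exactly $8/3$ for four. From five concepts on, an infrequent concept can be concealed in the switches among the others, even though every concept has long runs. The run length needed is then $\Theta(k\log(1/w))$, where $w\le k^{-4}$ is the guaranteed frequency of a concept.

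Below these thresholds, much can still be learned. For any $k$, run length $2+\alpha$ lets us produce a list of $2^{k-1}$ hypotheses that contains an approximation to every concept. For $L$ just above $2$ this is optimal whenever a Hadamard matrix of order $k$ exists, where $L$ denotes the run length. Longer runs save at most a factor of two: for $k\ge5$ and any constant $L>7$, the optimal length is $2^{k-2}$. The lower bounds are in Section 3 and the uniqueness theorem that matches them is in Section 4. Sections 5 and 6 give the algorithms. These work for every class learnable from statistical queries [Kea98], including decision lists and halfspaces [BFKV98].

The closest work outside this model assumes more about the switching or about the sources. If the switching is a full-rank Markov chain and the sources are linearly independent, three consecutive observations identify them [GCR13]. Gassiat and Rousseau [GR13] allow non-Markov switching when the sources are translates of one distribution. If the data come in groups known to share a source, then pairs reveal the span of the sources and groups of size $2k-1$ identify them [RSS14, LRSS15, VS19]. Here the boundaries of the runs are hidden, and only their average length is promised. Work on drifting concepts [HL91] and recurring experts [BW02] aims to predict well, which does not require recovering the concepts.

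From [BC92] we take the idea of examining the successor of an example, and from the work on groups the idea of obtaining a span from pairs. The main difficulty is to decide which Boolean functions in that span are really present.

## 2 NOTATION AND DEFINITIONS

Examples are drawn from a distribution $\mathcal D$ on $X=\{0,1\}^n$. Concepts and hypotheses take values $\pm1$. We write $\langle f,g\rangle=\mathbf E_{\mathcal D}[fg]$ and $\|f\|^2=\langle f,f\rangle$. Two Boolean functions are *$\epsilon$-close* if they disagree with probability at most $\epsilon$, that is, if $\|f-g\|^2\le4\epsilon$.

Let $k\ge2$. A *pool* consists of at most $k$ concepts $c_1,c_2,\ldots$ from a class $\mathcal C$. A *schedule* assigns a concept of the pool to each of $m$ positions, before any example is drawn. A *run* is a maximal interval of positions assigned to the same concept. The schedule is *$(L,w)$-admissible* if every concept of the pool has at least $wm$ positions and has average run length at least $L$.

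The learner receives $k,L,w,\epsilon,\delta$ and the $m$ labeled examples in order. It *learns with list length $N$* if there is an $m_0$ such that the following holds for every $\mathcal D$, every pool, and every admissible schedule with $m\ge m_0$. It outputs at most $N$ hypotheses, and with probability $1-\delta$ each concept is $\epsilon$-close to one of them. The problem of [BC92] is the case $N=k=2$.

A *test* is a function $\phi:X\times\{\pm1\}\to[-1,1]$, and we put $\phi(c)=\mathbf E[\phi(x,c(x))]$. A *statistical query (SQ) learner* for a single concept $c$ submits tests and receives arbitrary answers within a tolerance $\tau\le1$ of $\phi(c)$. It may also use random bits and unlabeled examples. We call $\mathcal C$ *SQ-learnable* if it has such a learner with polynomial running time and inverse-polynomial tolerance.

A *window* of width $\ell$ consists of the labeled examples $z_0,\ldots,z_{\ell-1}$ in cyclically consecutive positions, beginning at a uniformly random one. Let $\sigma_0,\ldots,\sigma_{\ell-1}$ be the indices of their concepts. Among $T$ windows, two overlap with probability at most $\ell T^2/m$. For $m\ge10\ell T^2/\delta$ we may therefore treat the windows as independent, at a cost of $\delta/10$ in confidence.

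The law of the indices is *stationary*: $(\sigma_t,\sigma_{t+1})$ has the same distribution for all $t$. Admissibility gives
$$\pi_i:=\Pr[\sigma_0=i]\ge w,\qquad \Pr[\sigma_1\ne i\mid\sigma_0=i]\le1/L .$$
Let $S_{ij}$ be the average of $\Pr[\sigma_0=i,\sigma_1=j]$ and $\Pr[\sigma_0=j,\sigma_1=i]$. For any stationary law, row $i$ of $S$ sums to $\pi_i$. So for every real function $g$ of the index,
$$\mathbf E[g(\sigma_0)g(\sigma_1)]=\sum_i(2S_{ii}-\pi_i)\,g(i)^2+\sum_{i<j}S_{ij}\,\bigl(g(i)+g(j)\bigr)^2. \tag{1}$$
If $L>2$, the coefficients of the first sum are at least $\gamma:=(1-2/L)w>0$.

## 3 HIDING CONCEPTS BY SWITCHING

In this section $\mathcal D$ is uniform on $d$ examples, each setting a single variable to 1. Monotone disjunctions realize all labelings of these examples, so we identify concepts with Boolean vectors of length $d$. Our schedules are concatenations of independent, identically distributed blocks. Their frequencies and average run lengths therefore converge as $m\to\infty$.

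**Lemma 1** *Let $W$ be a set of Boolean vectors. Suppose each $v\in W$ belongs to a pool with a random schedule that is $(L,w)$-admissible with probability tending to 1. Suppose also that the law of the labeled examples does not depend on $v$. Then for $\epsilon<1/d$ and $\delta<1/|W|$, list length $|W|$ is necessary.*

**Proof:** The output has the same law in all cases, and contains each $v\in W$ with probability at least $1-\delta-o(1)$. For large $m$ its expected length exceeds $|W|-1$. ■

**Theorem 2** *The following hold for monotone disjunctions and $w\le1/(2k)$.*

*(a) If $L<2$, no list length independent of $n$ suffices.*

*(b) If there is a Hadamard matrix of order $k$ and $L<2k/(k-1)$, list length $2^{k-1}$ is necessary. In particular, four concepts require eight hypotheses when $L<8/3$.*

**Proof:** For (a), take the pool $\{v,-v\}$ and choose between its members by a fair coin at every position. The average run lengths tend to 2, and the labels are fair coins for every $v\in\{\pm1\}^d$. Apply Lemma 1.

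For (b), normalize the matrix so that its first row and column are all ones. Delete the first column, leaving rows $r_1,\ldots,r_k$ of length $d=k-1$. For $v\in\{\pm1\}^d$, let the pool consist of the coordinatewise products of $v$ with the $r_i$. It contains $v$, and a uniformly random member has mean zero and identity covariance. Assign each block of two positions to a random member. The two labels of a block are then unbiased. They are equal if the two examples coincide, and independent otherwise. This law does not depend on $v$.

Each concept occupies $2/k$ positions per block on average, and begins a run at a given block with probability $\frac1k(1-\frac1k)$. Its average run length thus tends to $2k/(k-1)$, and Lemma 1 applies. ■

To defeat long runs we use affine dependence. A run of a dependent concept has the same effect as a signed combination of words in the other concepts. A small amount of switching can absorb the negative coefficients.

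**Lemma 3** *Let $F$ and $U$ be disjoint nonempty sets of Boolean vectors, with $|F|\le k-1$. Suppose each $u\in U$ can be written as $\sum_{f\in F}\lambda^u_f f$, where $\sum_f\lambda^u_f=1$ and $\sum_f|\lambda^u_f|\le R$. Put $\ell=\lfloor2L\rfloor+1$. If $w\le1/(4k\ell|U|R^\ell)$, then list length $|F|+|U|$ is necessary.*

**Proof:** Let $p=1/(2k\ell|U|R^\ell)$. For a word $\omega\in F^\ell$, put $\lambda^u_\omega=\prod_t\lambda^u_{\omega_t}$. Define a distribution on $F^\ell$ in two steps. First give each word the mass $p\sum_{u\in U}|\lambda^u_\omega|$. This uses total mass $\eta\le1/(2k\ell)$. Then divide the remaining $1-\eta$ equally among the constant words.

For the pool $F\cup\{u\}$, subtract $p\lambda_\omega^u$ from the mass given to $\omega$ in the first step, and put mass $p$ on the word $u^\ell$. Since $\sum_\omega\lambda^u_\omega=1$, the result is a probability distribution. Draw the blocks of the schedule from it. The indicator $[f(x)=y]$ is affine in $f$, so for all examples $x_t$ and labels $y_t$,
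$$\sum_\omega\lambda^u_\omega\prod_t[\omega_t(x_t)=y_t]=\prod_t[u(x_t)=y_t].$$
The modification therefore leaves the law of the labeled examples unchanged.

The concept $u$ has frequency $p\ge2w$, and its runs have length at least $\ell$. Put $s=(1-\eta)/|F|\ge1/(2k)$. Each $f\in F$ occupies on average at least $\ell s$ positions per block, in at most $s+\ell\eta\le2s$ runs. Its limiting frequency exceeds $w$ and its limiting average run length is at least $\ell/2>L$. Apply Lemma 1 to $F\cup U$. ■

**Theorem 4** *The following hold for monotone disjunctions and $k\ge5$.*

*(a) For every $L$ there is a $w>0$ for which list length $2^{k-2}$ is necessary.*

*(b) There is an absolute constant $c>0$ such that list length $k$ is impossible whenever $w\le k^{-4}$ and $L\le ck\ln(1/w)$.*

**Proof:** We write vectors with entries 0 and 1, which preserves affine relations. For (a), let $d=k-2$ and $F=\{0,e_1,\ldots,e_d\}$, and let $U$ be the rest of the cube. Lemma 3 applies with $R=2d$.

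For (b), use the same sets if $k$ is 5 or 6. If $k\ge7$, let $d=\lfloor(k-3)/2\rfloor$, let $\mathbf 1=\sum_{i\le d}e_i$, and take
$$F=\{e_1,\ldots,e_d,\mathbf 1\}\times\{0,1\},\qquad U=\{0\}\times\{0,1\}.$$
If $k$ is even, use a new coordinate to add one more vector to $F$, so that $|F|=k-1$. Since $0=(\sum_ie_i-\mathbf 1)/(d-1)$, we may take $R=(d+1)/(d-1)$.

In all cases $|F|+|U|>k$, $|U|\le16$, and $R\le e^{C/k}$ for an absolute constant $C$. By Theorem 2(a) we may assume $L\ge2$, so $\ell\le3L$. Then
$$4k\ell|U|R^\ell\le192\,c\,k^2\ln(1/w)\,w^{-3cC}.$$
Because $k^2\le w^{-1/2}$, this is at most $1/w$ for small enough $c$. ■

## 4 WHEN DO THE EXAMPLES DETERMINE THE CONCEPTS?

We now show that above a certain run length, affine dependence is the only way to hide a concept. In this section all expectations are exact. Sampling error is treated in Section 6.

Let $A=(a_1,\ldots,a_k)$ be a tuple of points in $\{\pm1\}^Y$, where $Y$ is finite. A *process* on $A$ is a stationary law for $(\sigma_0,\sigma_1,\sigma_2)$ under which every index has positive probability. It is *$L$-persistent* if $\Pr[\sigma_1\ne i\mid\sigma_0=i]<1/L$ for all $i$. By stationarity, the same bound then holds backward in time. For an affine function $g$ on $\mathbb R^Y$, write $g_t=g(a_{\sigma_t})$. Two processes *match* if they give the same value to $\mathbf E[f_0g_1h_2]$ for all affine $f,g,h$.

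Throughout the section, $A$ and $B$ are $k$-tuples carrying matching 2-persistent processes, and $A$ is affinely independent. By (1), $\mathbf E[g_0g_1]=0$ exactly when $g$ vanishes on $A$, and also exactly when $g$ vanishes on $B$. So the tuples have the same affine hull, and $B$ is affinely independent too.

We regard $A$ and $B$ as sets and restrict all functions to their hull. An affine function may be prescribed freely on either set. For $a\in A$, let $1_a$ be the affine function that is 1 at $a$ and 0 on the rest of $A$. Define $1_b$ for $b\in B$ in the same way, relative to $B$.

The first argument uses shortest vectors in the cosets of a lattice modulo 2, a device from Voronoi's reduction theory (see [CS92]).

**Lemma 5** *If the affine functions that are integer-valued on $A$ are the same as those that are integer-valued on $B$, then $A=B$.*

**Proof:** Let $\Lambda$ be this lattice of functions, and let $Q(g)=\mathbf E[g_0g_1]$. Fix distinct $b,b'\in B$ and put $g=1_b-1_{b'}$. Consider (1), written for $B$. Each quantity squared there is $0$ or $\pm1$, which is as small as its parity allows. Hence $g$ minimizes $Q$ on $g+2\Lambda$.

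Define $g'\in g+2\Lambda$ on $A$ by replacing each odd value of $g$ with its sign and each even value with 0. In (1), written for $A$, no term increases. If $|g(a)|\ge2$ for some $a$, a term of the first sum strictly decreases, which is impossible. So $|1_b(a)-1_{b'}(a)|\le1$ for all $a,b,b'$.

For fixed $a$, the integers $1_b(a)$ sum to 1 and differ by at most 1. Thus one of them is 1 and the others are 0, which means that $a\in B$. ■

**Lemma 6** *If $k\le3$, then $A=B$. If $k=4$ and the processes are $8/3$-persistent, then $A=B$.*

**Proof:** Some $k-1$ coordinates map the hull bijectively onto $\mathbb R^{k-1}$. So we may take $A$ and $B$ to be simplices with vertices in $\{0,1\}^{k-1}$. If a simplex has determinant $\pm1$, the affine functions integer-valued on it are those with integer coefficients. For $k\le3$ every simplex has determinant $\pm1$, and Lemma 5 finishes the proof.

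Let $k=4$. A tetrahedron with three vertices on a face of the cube has determinant $\pm1$. In any other tetrahedron, each coordinate splits the vertices into two pairs. The three splits are different, since the tetrahedron is not flat. Any two vertices then differ in exactly two coordinates, so the tetrahedron is a parity class of the cube. By Lemma 5 and symmetry, we may assume that $A$ is a parity class.

We need the following observation, which holds with $A$ and $B$ in either order.

> Suppose $A$ contains no two antipodal points. If an affine $g$ is nonnegative on $A\cup B$ and positive at exactly one point $a$ of $A$, then $a\in B$.

To see this, let $f$ be Hamming distance from $a$, which is affine. On $A$ we have $f\le2$, so 2-persistence gives $\mathbf E[g_0f_1]<\mathbf E[g_0]$. If $a\notin B$, then $f\ge1$ on $B$, which gives $\mathbf E[g_0f_1]\ge\mathbf E[g_0]$.

For a point $a$ of our parity class, $1_a=1-f/2$. This is negative only at the antipode $\bar a$, so $B$ contains $a$ or $\bar a$. Thus $B$ arises from $A$ by replacing some $r$ vertices with their antipodes, and it contains no antipodal pair. We exclude each $r>0$.

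- If $r=1$ and $a$ is replaced, then $1_a$ has positive mean on $A$ and negative mean on $B$.
- If $r=2$, then $B$ is flat, because $a_1+a_2=\bar a_3+\bar a_4$ for any ordering of $A$.
- If $r=3$, then $B$ consists of a point of $A$ and its three neighbors. Each neighbor is the only point of $B$ with its value of some coordinate. The observation puts it in $A$, but it has the wrong parity.

It remains to treat $r=4$. Return to coordinates $\pm1$, with $A$ the points whose coordinates have product 1, and $B=-A$. Let $P(u,u',u'')$ be the permanent of the matrix with these three rows. It is unchanged when all three are multiplied coordinatewise by a point of $A$. For $u=(1,1,1)$ it equals $(\sum_i u'_i)(\sum_i u''_i)-u'\cdot u''$. So on $A^3$ it is $6$, $-2$ or $2$, according as one, two or three distinct points occur. Inner products on $A$ are 3 for equal points and $-1$ for distinct ones. Consequently, on $A^3$,
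$$3-u\cdot u'-u'\cdot u''+\tfrac12P(u,u',u'')\ge0 .$$
Indeed, the left side is 0 on the patterns $aaa$, $aab$ and $abb$, is 4 on $aba$, and is 6 on $abc$. On $B^3$ the same inequality holds with $-P$ in place of $P$.

Every term has the same expectation under the two processes. Adding the two inequalities in expectation cancels $P$ and gives $\mathbf E[u\cdot u']\le3/2$. But $\mathbf E[u\cdot u']=3-4\Pr[\sigma_0\ne\sigma_1]$. So a switch has probability at least $3/8$, contrary to $8/3$-persistence. ■

For general $k$ we compare the maximum norms on $A$ and on $B$. The role of the constant 2 below is analogous to its role in the Amir–Cambern theorem [Ami65, Cam67].

**Lemma 7** *For every $k$, if the processes are 7-persistent then $A=B$.*

**Proof:** Let $\|g\|_A=\max_A|g|$, and similarly for $B$. Let $\kappa$ be the least number such that each of these norms is at most $\kappa$ times the other.

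We first show that $A\ne B$ forces $\kappa\ge2$. For $b\in B$, the numbers $1_a(b)$ sum to 1 and their absolute values sum to at most $\kappa$. The negative ones thus have total size at most $\mu=(\kappa-1)/2$. Fix $a\in A\setminus B$. For each $b\in B$, some coordinate gives an affine $f$ with values 0 and 1 on the cube, such that $f(a)=1$ and $f(b)=0$. Then
$$0=f(b)=\sum_{a'\in A}1_{a'}(b)f(a')\ge1_a(b)-\mu .$$
So $\|1_a\|_B\le\mu$. It follows that $1\le\kappa\mu$, which gives $\kappa\ge2$.

We now show that $\kappa<2$. Exchanging $A$ and $B$ if necessary, choose $a\in A$ and an affine $h$ with values $\pm1$ on $B$ such that $h(a)=\|h\|_A=\kappa$. Let $g=1_a$ and $\pi=\mathbf E[g_0]>0$. Let $G$ be the mean of $|g|$ under the process on $B$, and let $s$ have values $\pm1$ on $B$ with $sg=|g|$ there. Computing $\mathbf E[g_0s_1]$ on $B$ and on $A$ gives
$$\tfrac57G\le\mathbf E[g_0s_1]\le\kappa\pi .$$

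Next consider $\mathbf E[h_0g_1h_2]$. In either process, given the middle index, both neighbors equal it with probability at least $5/7$. On $A$, the expectation is therefore at least $(\frac57-\frac27)\kappa^2\pi$. On $B$ it equals $\pi-2\,\mathbf E[g_1\cdot[h_0\ne h_2]]$. The negative part of $g$ has mean $(G-\pi)/2$ there, so this is at most $\pi+\frac27(G-\pi)$. Combining the bounds,
$$\tfrac37\kappa^2\le\tfrac57+\tfrac25\kappa ,$$
which fails for all $\kappa\ge2$. ■

Put $L_2=L_3=2$, $L_4=8/3$, and $L_k=7$ for $k\ge5$. Lemmas 6 and 7 give the following.

**Theorem 8** *If two $k$-tuples of Boolean vectors carry matching $L_k$-persistent processes, and one of them is affinely independent, then they are equal up to order.*

## 5 LEARNING CONCEPTS FROM SHORT RUNS

Assume now that $L>2$. For tests $\phi$ and $\psi$, define
$$K(\phi,\psi)=\tfrac12\mathbf E[\phi(z_0)\psi(z_1)+\psi(z_0)\phi(z_1)]=\sum_{i,j}S_{ij}\,\phi(c_i)\psi(c_j).$$
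The first expression can be estimated from windows. The second, together with (1), shows that
$$\gamma\sum_j\phi(c_j)^2\le K(\phi,\phi)\le\max_j\phi(c_j)^2. \tag{2}$$
We use $K$ first to generate a long list of candidates and then to shorten it. Both stages have an accuracy parameter $\rho\in(0,1)$, to be chosen later.

### 5.1 GENERATING CANDIDATES

Take an SQ learner with error $\rho^2/4$ and failure probability $\delta/(20k)$. Say that it makes exactly $q$ queries, of tolerance $\tau$. We enforce its time bound even when its queries are answered incorrectly. We cannot compute the right answers for any one concept, so we draw answers from a Gaussian process with covariance proportional to $K$, plus a little noise. Since $K$ has rank at most $k$, the probability that all the answers are right for a given concept is exponentially small only in $k$.[^1]

[^1]: We count real arithmetic and Gaussian sampling at unit cost. All matrices that are inverted have polynomially bounded condition number.

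**Algorithm** Guess:

*Given: $\rho$. Let $\eta=\tau/(4\sqrt q)$, $\xi=\gamma\eta^4/(10q^2)$, and $p=\frac1{20}\bigl(\tau^2\gamma/(2\pi k)\bigr)^{k/2}$.*

1. *Start $N=\lceil(2/p)\ln(10k/\delta)\rceil$ copies of the SQ learner, all with the same random bits and unlabeled examples.*
2. *For $t=1,\ldots,q$, draw a fresh batch of $O(\xi^{-2}\log(Nq/\delta))$ windows, and do the following for each copy.*
   - *Let $\phi_1,\ldots,\phi_t$ be its queries so far. Estimate $K(\phi_s,\phi_t)$ for $s\le t$ from the batch. With the earlier estimates, this gives a symmetric $t\times t$ matrix $\hat K$.*
   - *Answer $\phi_t$ by drawing the last coordinate of $\mathcal N(0,\hat K/\gamma+\eta^2I)$, conditioned on the other coordinates being the earlier answers.*
3. *Output the set $H$ of hypotheses produced.*

**Lemma 9** *With probability at least $1-\delta/3$, for every $j$ there is an $h_j\in H$ with $\|h_j-c_j\|\le\rho$.*

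The proofs of this lemma and the next two are in the appendix.

### 5.2 PRUNING THE LIST

Let $V$ be the affine hull of the pool. By (2), a test with small $K(\phi,\phi)$ is small on every concept, so we can discard a candidate on which such a test is large. Let $\Phi$ consist of the constant test 1 and the tests $y\,g(x)$ for $g\in H$. Let $\bar\Phi$ be the set of their linear combinations whose coefficients have absolute sum at most 1.

**Algorithm** Prune:

*Given: $H$ and $\rho$. Use fresh windows, enough that all estimates have the stated accuracy with probability $1-\delta/10$.*

1. *For $\phi\in\Phi$ and $h\in H$, find an estimate $\tilde\phi(h)$ within $\rho$ of $\phi(h)$.*
2. *Estimate $K$ on $\Phi\times\Phi$ to within $\gamma\rho^2/3$. By semidefinite programming, find a positive semidefinite $\tilde K$ within $2\gamma\rho^2/3$ of these estimates in every entry. Extend $\tilde\phi$ and $\tilde K$ to $\bar\Phi$ by linearity.*
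3. *For each $h\in H$, compute to within $\rho$ the value of the concave maximization*
$$\mathrm{score}(h)=\max_{\phi\in\bar\Phi}\Bigl(\tilde\phi(h)-\sqrt{\tilde K(\phi,\phi)/\gamma}\Bigr).$$
*Discard $h$ if the result exceeds $4\rho$.*
4. *Estimate the disagreement probabilities of the survivors to within $\epsilon/8$. Output a maximal set $P$ of survivors whose estimated disagreements all exceed $\epsilon/2$.*

**Lemma 10** *If the estimates are accurate, every $h_j$ survives Step 3. Every survivor is within distance $\Delta$ of $V$, where $\Delta^2=74\sqrt{k\rho/\gamma}$.*

An affine space of dimension $d$ contains at most $2^d$ Boolean functions, because $d$ suitable values determine a member. We need a version for functions that are only near the space.

**Lemma 11** *Let $P$ be a set of Boolean functions within distance $\Delta$ of an affine space of dimension at most $d$. If any two disagree with probability at least $\epsilon'$, then $|P|\,\bigl(1-(d+1)\Delta^2/\epsilon'\bigr)\le2^d$.*

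**Theorem 12** *If $\mathcal C$ is SQ-learnable and $L\ge2+\alpha$, then $\mathcal C$ can be learned with list length $2^{k-1}$. The number of examples is polynomial in $k,n,1/\epsilon,1/\delta,1/w$ and $1/\alpha$. The time is polynomial for fixed $k$.*

**Proof:** Choose $\rho$ so that $\Delta^2=\epsilon\delta/(40k^2)$, and run Guess and Prune. Members of $P$ disagree pairwise with probability at least $\epsilon/4$. Each $h_j$ is $(5\epsilon/8)$-close to a member of $P$, so each $c_j$ is $\epsilon$-close to one.

By Lemmas 10 and 11, $|P|(1-\delta/(10k))\le2^{k-1}$. If $|P|\le2^{k-1}$, output $P$. Otherwise output a random subset of size $2^{k-1}$, which omits one of the at most $k$ members we need with probability at most $\delta/10$. All the failure probabilities sum to less than $\delta$. Finally, $\log N$ is polynomial in all the parameters, and $N$ is polynomial for fixed $k$. ■

## 6 LEARNING WITH A LIST OF OPTIMAL LENGTH

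If Prune returns more than $2^{k-2}$ hypotheses, the pool must be affinely independent, and Theorem 8 becomes available. We then look for any $k$ candidates that could have produced the data.

A *cell* of a tuple of Boolean functions is a set on which they take prescribed values. Let $\Psi$ consist of the constant test 1 and all tests $y\cdot[x\in E]$, where $E$ is a cell of $2k$ members of $H$.

**Algorithm** Select:

*Given: $\rho$, and $L>L_k$. Let $\gamma'=w(1/L_k-1/L)$.*

1. *Run* Guess *and* Prune. *If $|P|\le2^{k-2}$, output $P$ and stop.*
2. *From fresh windows, estimate $\psi(h)$ and $\mathbf E[\psi_0(z_0)\psi_1(z_1)\psi_2(z_2)]$ for all tests in $\Psi$ and all $h\in H$. Make the estimates lie in $[-1,1]$ and be accurate to within $\rho$, with probability $1-\delta/10$.*
3. *Output any $(b_1,\ldots,b_k)\in H^k$ that* passes, *meaning that some stationary law $\nu$ on triples of indices satisfies these linear constraints:*

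   *(i) $\nu(\sigma_0=\sigma_1=i)-(1-1/L_k)\,\nu(\sigma_0=i)\ge\gamma'$ for every $i$;*

   *(ii) $\mathbf E_\nu\prod_{t}\tilde\psi_t(b_{\sigma_t})$ is within $7\rho$ of the estimate of $\mathbf E\prod_t\psi_t(z_t)$, for all $\psi_0,\psi_1,\psi_2\in\Psi$.*

We use Hoffman's bound [Hof52]. For every feasible finite system of linear inequalities, there is a constant $C$ such that a point violating each inequality by at most $\zeta$ lies within $C\zeta$ of a solution.

**Theorem 13** *If $\mathcal C$ is SQ-learnable and $L\ge L_k+\alpha$, then* Select *learns $\mathcal C$ with list length $\max\{k,2^{k-2}\}$. For fixed $k$, the time and the number of examples are polynomial in $n,1/\epsilon,1/\delta,1/w$ and $1/\alpha$.*

**Proof:** Constants in this proof may depend on $k$. Assume that Guess succeeds and that all estimates are accurate. Put $\theta=\epsilon/(8\cdot4^k)$. Choose an inverse-polynomial $\rho$ for which $\Delta^2/\epsilon$ and $\rho/(\gamma'\theta^3)$ are below a sufficiently small constant.

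If the algorithm stops in Step 1, it is correct as in Theorem 12. So let $|P|>2^{k-2}$. By Lemma 11, the pool has $k$ members. The tuple $(h_1,\ldots,h_k)$ passes, with $\nu$ the true law of a window. Indeed, admissibility gives (i), and (ii) holds because $|\tilde\psi(h_j)-\psi(c_j)|\le2\rho$.

Let $(b_1,\ldots,b_k)$ be any passing tuple. Call a cell of $(c_1,\ldots,c_k,b_1,\ldots,b_k)$ *heavy* if its probability is at least $\theta$. The other cells have total probability at most $\epsilon/8$. Let $Y$ be the set of heavy cells. The values of the $c_i$ and of the $b_i$ on them give $k$-tuples $A$ and $B$ in $\{\pm1\}^Y$.

First, $A$ is affinely independent. If not, condition $\mathcal D$ on the heavy cells. Then $V$ has dimension at most $k-2$. The members of $P$ are within $2\Delta$ of it, and disagree pairwise with probability at least $\epsilon/8$. Lemma 11 gives $|P|<2^{k-2}+1$, a contradiction.

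Second, the true law on $A$ and the law $\nu$ on $B$ nearly match. Each $E\in Y$ differs from a cell of $(h_1,\ldots,h_k,b_1,\ldots,b_k)$ on a set of probability at most $k\rho^2/4$. So (ii) holds for the tests $y\cdot[x\in E]$ and the constant test, with exact values in place of estimates and with error $O(\rho)$. On a function that is constant on $E$, the test $y\cdot[x\in E]$ equals that constant times $\mathcal D(E)$. Hence the two values of $\mathbf E[f_0g_1h_2]$ differ by $O(\rho/\theta^3)$ whenever each of $f,g,h$ is a coordinate or the constant 1.

Third, the match can be made exact. Consider pairs of nonnegative stationary arrays on triples of indices, not necessarily of total mass 1, for which all these values agree. They are the solutions of a linear system that is feasible, since zero is a solution. The system depends only on $A$ and $B$, and there are finitely many such systems because $|Y|\le4^k$. By Hoffman's bound, some solution is within $O(\rho/\theta^3)$ of our pair of laws. Both laws satisfy (i), so the left side of (i) remains positive for both new arrays. These have the same total mass. Dividing by it gives matching $L_k$-persistent processes on $A$ and $B$.

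By Theorem 8, every $c_i$ agrees with some $b_j$ on all heavy cells, and so is $\epsilon$-close to it. ■

Wider windows match the lower bound of Theorem 4(b).

**Theorem 14** *If $\mathcal C$ is SQ-learnable and $L\ge2\lceil k\ln(4/w)\rceil$, then $\mathcal C$ can be learned with list length $k$, in polynomial time for fixed $k$ and $w$.*

**Proof:** Let $\ell=\lceil k\ln(4/w)\rceil$. Run Guess, and then Steps 2 and 3 of Select with windows of width $\ell$ and products of $\ell$ tests. Allow any law $\nu$ on $\ell$-tuples of indices, drop (i), and replace $7\rho$ by $(2\ell+1)\rho$. The tuple of the $h_j$, padded with repetitions if necessary, passes.

Take any passing tuple, and define heavy cells as before. Suppose that some $c_i$ differs from every $b_j$ on a heavy cell $E_j$. For $v\in\{\pm1\}^Y$, let $f(v)$ be the fraction of the $k$ indices $j$ for which $v$ agrees with $c_i$ on $E_j$. This is an affine function whose coefficients have absolute sum at most 1. As before, the two values of $\mathbf E[f_0\cdots f_{\ell-1}]$ differ by $O(\ell\rho/\theta^\ell)$. Choose $\rho$ to make this less than $w/4$.

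Under $\nu$ the value is at most $(1-1/k)^\ell\le w/4$. Under the true law it is at least
$$\Pr[\sigma_0=\cdots=\sigma_{\ell-1}=i]\ge\pi_i\bigl(1-(\ell-1)/L\bigr)\ge w/2 .$$
This is a contradiction, so each $c_i$ agrees with some $b_j$ on all heavy cells. ■

Since $k$ well-separated concepts always require $k$ hypotheses, Theorems 2, 4 and 12–14 combine as follows.

**Corollary 15** *For monotone disjunctions, the least list length that suffices for all $n,\epsilon,\delta$ and $w$ is infinite when $L<2$. For larger $L$ it is as shown.*

| Concepts | Run length | Optimal list length |
|---|---|---|
| $k=2,3$ | $L>2$ | $k$ |
| $k=4$ | $2<L<8/3$ | $8$ |
| $k=4$ | $L>8/3$ | $4$ |
| $k\ge5$ | $2<L\le7$ | between $2^{k-2}$ and $2^{k-1}$ |
| $k\ge5$ | $L>7$ | $2^{k-2}$ |

*For $k\ge5$ and $w\le k^{-4}$, the run length at which list length $k$ becomes possible is $\Theta(k\log(1/w))$, with absolute constants. All the upper bounds hold for every SQ-learnable class.*

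## 7 REMARKS AND OPEN PROBLEMS

Statistical queries are used only to generate candidates. If running time is ignored we may take $H=\mathcal C$. The upper bounds then hold for every finite class, with a number of examples polynomial in $\log|\mathcal C|$.

We do not expect the constant 7 to be optimal. Does Theorem 8 hold with $8/3$ for every $k$? We have also not determined what happens at exactly $L=2$ and $L=8/3$, or the list length just above 2 when $k\ge5$ is not the order of a Hadamard matrix.

The length of the output forces exponential dependence on $k$ at constant run length. In our algorithms, however, $k$ also appears in the exponent of $n$. It would be interesting to remove it from there, even for monotone disjunctions.

## References

[Ami65] D. Amir. On isomorphisms of continuous function spaces. *Israel Journal of Mathematics*, 3, 1965.

[BC92] A. Blum and P. Chalasani. Learning switching concepts. In *COLT*, pages 231–242, 1992.

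[BFKV98] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 22, 1998.

[BW02] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3, 2002.

[Cam67] M. Cambern. On isomorphisms with small bound. *Proceedings of the AMS*, 18, 1967.

[CS92] J. H. Conway and N. J. A. Sloane. Low-dimensional lattices VI: Voronoi reduction of three-dimensional lattices. *Proceedings of the Royal Society A*, 436, 1992.

[DW17] M. Dereziński and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. In *NIPS*, 2017.

[GCR13] E. Gassiat, A. Cleynen, and S. Robin. Finite state space non parametric hidden Markov models are in general identifiable. arXiv:1306.4657, 2013.

[GR13] E. Gassiat and J. Rousseau. Non parametric finite translation mixtures with dependent regime. arXiv:1302.2345, 2013.

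[HL91] D. Helmbold and P. Long. Tracking drifting concepts using random examples. In *COLT*, pages 13–23, 1991.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.

[LRSS15] J. Li, Y. Rabani, L. J. Schulman, and C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. In *STOC*, 2015.

[RSS14] Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[VS19] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47, 2019.

## APPENDIX

**Proof of Lemma 9:** We first analyze an ideal way of answering. Assume that the pool has $k$ members, since a smaller pool only improves the bounds. Let $v(\phi)=S^{1/2}(\phi(c_1),\ldots,\phi(c_k))^{\mathsf T}$. Then $v(\phi)\cdot v(\psi)=K(\phi,\psi)$, and $|v(\phi)|\le1$. Also $\phi(c_j)=u_j\cdot v(\phi)$ for $u_j=S^{-1/2}e_j$, and $|u_j|\le\gamma^{-1/2}$ by (1).

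Draw $u\sim\mathcal N(0,I/\gamma)$ once. Answer each query $\phi$ by $u\cdot v(\phi)$ plus independent $\mathcal N(0,\eta^2)$ noise. Let $G_j$ be the event that $|u-u_j|\le\tau/2$ and that all $q$ noise terms have size at most $\tau/2$. The ball of radius $\tau/2$ about $u_j$ contains a cube of side $\tau/\sqrt k$, and the density of $u$ there is at least $e^{-2}(\gamma/2\pi)^{k/2}$. By Chebyshev's inequality, the noise condition holds with probability at least $3/4$. So $\Pr[G_j]\ge2p$.

Conditioned on $G_j$, the answers are legal for $c_j$ and lie in $[-2,2]$. The SQ learner then fails with probability at most $\delta/(20k)$. By Markov's inequality, with probability $1-\delta/10$ its random bits and unlabeled examples leave a conditional failure probability of at most $1/2$ for every $j$. Fix such a choice.

The learner is now a deterministic function of its answers. Let $Z_j$ be the set of answer vectors $a\in[-2,2]^q$ that lead to a hypothesis within $\rho$ of $c_j$. The ideal answers fall in $Z_j$ with probability at least $p$.

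An answer vector $a$ determines queries $\phi_1,\ldots,\phi_q$. Let $\Sigma=[K(\phi_s,\phi_t)]/\gamma+\eta^2I$ for these queries. Integrating over $u$ shows that the density of the ideal answers at $a$ equals the density of $\mathcal N(0,\Sigma)$ at $a$.

We turn to the actual algorithm. Each batch is drawn after the queries it is used for have been determined. By Hoeffding's inequality, all estimates are within $\xi$ with probability $1-\delta/10$. We may therefore analyze the variant in which any worse estimate is replaced by the true value.

Fix the batches, so that the copies are independent. In one copy, the conditional densities of the successive answers multiply to the density of $\mathcal N(0,\hat\Sigma)$ at $a$. Here $\hat\Sigma$ is the final covariance matrix built along $a$. It differs from $\Sigma$ by at most $q\xi/\gamma$ in operator norm, and $\Sigma\succeq\eta^2I$. Hence
$$(1-\zeta)\Sigma\preceq\hat\Sigma\preceq(1+\zeta)\Sigma,\qquad\zeta=\eta^2/(10q).$$
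For $a\in[-2,2]^q$ we have $a^{\mathsf T}\Sigma^{-1}a\le4q/\eta^2$. The ratio of the actual density to the ideal one is thus at least
$$\exp\bigl(-q\zeta/2-4q\zeta/\eta^2\bigr)\ge e^{-0.45}>\tfrac12 .$$
So each copy lands in $Z_j$ with probability at least $p/2$. The probability that some $Z_j$ is missed by all $N$ copies is at most $\delta/10$. ■

**Proof of Lemma 10:** On $\bar\Phi$, the error of $\tilde\phi$ is at most $\rho$ and that of $\tilde K$ is at most $\gamma\rho^2$. By (2), every $\phi\in\bar\Phi$ satisfies
$$\tilde\phi(h_j)\le\phi(c_j)+2\rho\le\sqrt{K(\phi,\phi)/\gamma}+2\rho\le\sqrt{\tilde K(\phi,\phi)/\gamma}+3\rho .$$
So $h_j$ survives.

Now let $h$ be a survivor, so that $\mathrm{score}(h)\le5\rho$. Choose $\lambda$ to minimize $\|r\|^2+\rho|\lambda|^2$, where
$$r=h-c_1-\sum_{j\ge2}\lambda_j(c_j-c_1).$$
Comparison with $\lambda=0$ gives $\|r\|\le2$ and $|\lambda|\le2/\sqrt\rho$. Setting the derivatives to zero gives $\langle r,c_j-c_1\rangle=\rho\lambda_j$. Therefore, if $D$ is the distance from $h$ to $V$,
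$$|\langle r,c_j-c_1\rangle|\le2\sqrt\rho,\qquad\langle r,h-c_1\rangle=\|r\|^2+\rho|\lambda|^2\ge D^2 .$$

The function $y\,r(x)-\langle r,c_1\rangle$ is a combination of $1$, $y\,h(x)$ and the $y\,c_j(x)$. Its coefficients have absolute sum at most $R=8\sqrt{k/\rho}$. Divide it by $R$, and replace each $y\,c_j(x)$ by $y\,h_j(x)$. This gives a test $\phi\in\bar\Phi$ with
$$\phi(h)\ge D^2/R-\rho,\qquad|\phi(c_j)|\le2\sqrt\rho/R+\rho\quad\text{for all }j.$$
By the upper bound in (2),
$$5\rho\ge\mathrm{score}(h)\ge D^2/R-3\rho-(2\sqrt\rho/R+\rho)/\sqrt\gamma .$$
Hence $D^2\le(2\sqrt\rho+9R\rho)/\sqrt\gamma\le74\sqrt{k\rho/\gamma}$. ■

**Proof of Lemma 11:** We interpolate at points chosen by volume sampling. The error bound for this is due to Dereziński and Warmuth [DW17], and we include the short calculation.

We may assume that the space has dimension exactly $d$. Let $v_1,\ldots,v_d$ be an orthonormal basis of its directions. For any functions $f_1,\ldots,f_d$, the Cauchy–Binet formula gives
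$$\mathbf E_{\mathcal D^d}\det[f_i(x_j)]^2=d!\,\det[\langle f_i,f_j\rangle].$$
We may thus draw $(x_1,\ldots,x_d)$ with density $\det[v_i(x_j)]^2/d!$ relative to $\mathcal D^d$. Let $Ih$ be the unique member of the affine space that agrees with $h$ at these points.

Write $h=f+r$, where $f$ is the orthogonal projection of $h$ onto the space. Then $Ih=f+\sum_i\beta_iv_i$, where the sum interpolates $r$. By Cramer's rule, $\beta_i$ is the determinant with $r$ in place of $v_i$, divided by $\det[v_i(x_j)]$. In $\mathbf E[\beta_i^2]$ the denominator cancels against the density, and the formula above gives $\mathbf E[\beta_i^2]\le\|r\|^2$. So $\mathbf E\|h-Ih\|^2\le(d+1)\Delta^2$.

By Markov's inequality, for some choice of the points at least $|P|(1-(d+1)\Delta^2/\epsilon')$ members of $P$ satisfy $\|h-Ih\|^2<\epsilon'$. Two of these with the same values at the points would have the same interpolant. They would then satisfy $\|h-h'\|^2<4\epsilon'$, which is impossible. So there are at most $2^d$ of them. ■
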